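\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Attention's metastability from one escape estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alcalde, Geshkovski and Ruiz-Balet describe two phases of the self-attention Markov chain at large inverse temperature $\beta$. Tokens first gather near the vertices of their convex hull, and the resulting clusters then survive for a time exponential in $\beta$. We derive both phases from one short lemma, which bounds an exponential moment of the largest distance from a token to a prescribed set. That set is a point of the hardmax trajectory in the first phase and the hull of a cluster in the second. The proof needs no acuteness assumption, is uniform in the step-size, and lowers the failure probability of the first phase from $\beta^{-1/8}$ to $e^{-\beta^{1/5}}$. Some constants in the original statements need correcting, as we show by examples. We obtain the original exit-time inequality on exactly those polytopes for which it is true, and a scale-invariant version on all of them.
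\end{abstract}

\section{Introduction}

The layers of a Transformer \cite{vaswani} can be read as the time steps of a particle system, with one particle per token \cite{sander,glpr}. At low temperature, such systems tend to form several clusters which take a very long time to merge \cite{gkpr,bpa}. Alcalde, Geshkovski and Ruiz-Balet \cite{agr} study this \emph{dynamic metastability} in a model where each token samples the token it attends to. Their main result consists of a clustering theorem and a trapping theorem \cite[Theorems 5.2 and 5.4]{agr}, which have separate and rather long proofs.

We give a common proof, based on three observations:
\begin{itemize}
\item a token that attends to the intended partner cannot increase the largest error in the system, because the update is a convex combination;
\item any other choice has exponentially small probability, as long as that error is small;
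\item an exponential moment of the largest error therefore grows very slowly.
\end{itemize}

\subsection{Setup}

Let $\beta>0$ and $\gamma\in(0,1)$. At time $t$, particle $i\in\{1,\dots,n\}$ draws an index $J_i^t$ and moves toward the particle with that index:
\begin{equation}\label{eq:sa}
x_i^{t+1}=(1-\gamma)x_i^t+\gamma x^t_{J_i^t},\qquad
\PP(J_i^t=j\mid\mathcal F^t)=p_{ij}^t:=\frac{e^{\beta\ip{x_i^t}{x_j^t}}}{\sum_{k=1}^n e^{\beta\ip{x_i^t}{x_k^t}}}.
\end{equation}
Here $\mathcal F^t$ is generated by the draws made before time $t$. Our positive results allow any dependence between simultaneous draws.

The particles start, and hence remain, in a convex polytope $\K\subset\R^d$ with vertices $v_1,\dots,v_\kappa$, where $\kappa\ge2$. Our standing assumption is that, for some $c_0>0$,
\begin{equation}\label{eq:c0}
\ip{v_\ell}{v_\ell-v_q}\ge c_0\qquad\text{for all }\ell\ne q.
\end{equation}
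In \cite{agr} the vertices must also have equal norms, and $\K$ must be acute at each vertex. We never use acuteness, and we say explicitly when norms are assumed equal.

\subsection{Contributions and outline}

\begin{itemize}
\item \textbf{Section \ref{sec:der}} states the escape estimate (\emph{Lemma \ref{lem:escape}}).
\item \textbf{Section \ref{sec:meta}} applies it to clustering (\emph{Theorem \ref{thm:cluster}}) and to trapping (\emph{Theorem \ref{thm:meta}}). It then joins the two phases (\emph{Corollary \ref{cor:both}}).
\item \textbf{Section \ref{sec:sharp}} justifies the differences from the statements in \cite{agr}, which are false if read literally. The clustering constant $C$ must depend on the initial configuration, as it already does in the proof in \cite{agr}. The exit-time inequality needs a condition on the scale of $\K$, a bound on the cluster radius, and a lower bound on $\beta$. \emph{Proposition \ref{prop:sharp}} gives a counterexample for each of these four points.
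\end{itemize}
Earlier work is discussed in \textbf{Appendix \ref{sec:related}}. The proofs are in \textbf{Appendix \ref{sec:proofs}} and rely on no cited result. The main result needs only Appendices \ref{pf:escape}--\ref{pf:meta}.

\subsection{Notation}

Balls $B(x,r)$ are closed and Euclidean, and $\wedge,\vee$ stand for minimum and maximum. We set
\[
D:=\operatorname{diam}\K,\qquad \delta:=\min_{\ell\ne q}\|v_\ell-v_q\|,\qquad R:=\max_\ell\|v_\ell\|.
\]
If $x,y,z\in\K$ are within distance $\rho$ of $x',y',z'\in\K$ respectively, then Cauchy--Schwarz gives
\begin{equation}\label{eq:lip}
|\ip{x}{y-z}-\ip{x'}{y'-z'}|\le4R\rho.
\end{equation}

\section{Derivations}\label{sec:der}

To each particle $i$ we attach deterministic nonempty compact sets $A_i^t\subset\R^d$, a set $S_i$ of \emph{safe} indices, and a reference index $k(i)\in S_i$. We require that
\begin{equation}\label{eq:safe}
x_i^0\in A_i^0,\qquad (1-\gamma)A_i^t+\gamma A_j^t\subset A_i^{t+1}\quad\text{for all }j\in S_i,\ t\ge0.
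\end{equation}
Given $\eps>0$, define the largest error and the escape time by
\[
\Delta^t:=\max_i\dist(x_i^t,A_i^t),\qquad T:=\inf\{t\ge0:\Delta^t>\eps\}.
\]

\begin{lemma}[Escape estimate]\label{lem:escape}
Assume \eqref{eq:safe}. Let $N\ge1$ be an integer, $L>0$ and $\lambda\in\R$. Suppose that
\begin{equation}\label{eq:gap}
\ip{x_i^t}{x_{k(i)}^t-x_j^t}\ge\lambda\Big(1\vee\frac{\|x_{k(i)}^t-x_j^t\|}{L}\Big)
\qquad\text{whenever }t<T\wedge N\text{ and }j\notin S_i.
\end{equation}
Then, with $m:=\eps/(\gamma L)$,
\begin{equation}\label{eq:escape}
\PP(T\le N)\le\Big[e\Big(1+\frac{n^2N}{m}\Big)e^{-\beta\lambda}\Big]^m.
\end{equation}
\end{lemma}

See \textbf{Appendix \ref{pf:escape}} for the proof. When $L=D$, condition \eqref{eq:gap} just says that each unsafe index scores at least $\lambda$ less than $k(i)$. Escape then takes more than $m$ unsafe draws, and each costs a factor $e^{-\beta\lambda}$.

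\section{Dynamic metastability}\label{sec:meta}

\subsection{Clustering}

For $\eta>0$, consider the convex sets
\[
\mathscr I_\ell(\eta):=\{x\in\K:\ip{x}{v_\ell-v_q}\ge\eta\text{ for all }q\ne\ell\}.
\]
Let $n>\kappa$. We use the same initial configurations as \cite[Theorem 5.2]{agr}: for some labels $\sigma(i)\in\{1,\dots,\kappa\}$,
\begin{equation}\label{eq:init}
x_i^0=v_i,\ \ \sigma(i)=i\quad(i\le\kappa),\qquad
B(x_i^0,\beta^{-1/4})\subset\mathscr I_{\sigma(i)}(\beta^{-1/8})\quad(i>\kappa).
\end{equation}
The hardmax trajectory \cite[Theorem 4.2]{agr} is given by the following formula, which we take as a definition:
\[
y_i^t:=v_{\sigma(i)}+(1-\gamma)^t(x_i^0-v_{\sigma(i)}).
\]
Let $r_-$ and $r_+$ be the minimum and maximum of $\|x_i^0-v_{\sigma(i)}\|$ over $i>\kappa$. The radius and the time used in \cite{agr} are
\[
\tau:=\tau_0\wedge(1-\gamma)r_-,\quad\text{where }\tau_0:=\frac{c_0}{2D}\wedge\frac{\sqrt{2c_0}}2,
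\qquad
T_1:=\Big\lfloor\frac{\log(\tau/r_-)}{\log(1-\gamma)}\Big\rfloor.
\]

\begin{theorem}[Clustering]\label{thm:cluster}
Let $\gamma\in(0,1)$ and assume \eqref{eq:init}.
\begin{enumerate}
\item[(a)] Let $\alpha\in(0,1]$, and let $N\ge1$ be an integer with $(1-\gamma)^{N-1}\ge\alpha$. If $\beta\ge\beta_*(n,\K,c_0,\alpha)$, then with probability at least $1-e^{-\beta^{1/5}}$,
\[
\|x_i^t-y_i^t\|\le\beta^{-1/3}\qquad\text{for all }i\text{ and all }t\le N.
\]
\item[(b)] If $\beta\ge\beta_*(n,\K,c_0)$, then with probability at least $1-e^{-\beta^{1/5}}\ge1-\beta^{-1/8}$,
\[
x_i^{T_1}\in B(v_i,\beta^{-1/4})\quad(i\le\kappa),\qquad
x_i^{T_1}\in B(v_{\sigma(i)},C\tau)\quad(i>\kappa),
\]
where $C:=2r_+/((1-\gamma)r_-)$.
\end{enumerate}
\end{theorem}

See \textbf{Appendix \ref{pf:cluster}} for the proof.

\begin{remark}[On Theorem \ref{thm:cluster}]
Part (b) is \cite[Theorem 5.2]{agr}, with $C$ made explicit. The constant is called universal there, but Step 4.3 of its proof defines it as a ratio of initial distances. Part (a) shows that the true radius at time $T_1$ is $(1-\gamma)^{T_1}r_+$, up to an error $\beta^{-1/3}$. One can have $C=1$ by waiting for the farthest particle; see Remark \ref{rem:C1}.
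\end{remark}

\subsection{Trapping}

Now take any $r\ge0$ and any labelled configuration with
\begin{equation}\label{eq:init2}
x_i^0\in\K\cap B(v_{\sigma(i)},r)\qquad\text{for all }i.
\end{equation}
For $\eps>0$, put
\[
H_\ell:=\conv\{x_i^0:\sigma(i)=\ell\},\qquad
T_2:=\inf\{t\ge0:x_i^t\notin H_{\sigma(i)}+B(0,\eps)\text{ for some }i\}.
\]
The inequality asserted in \cite[Theorem 5.4]{agr}, for $r=C\tau$, small $\eps$, $\eps/\gamma\ge2D$ and $t>1$, can be written as
\begin{equation}\label{eq:printed}
\PP(T_2<t)\le\Big(\frac{n\gamma t}{\eps}\Big)^{1+\eps/\gamma}\exp\Big(-\beta\,\frac{c_0}2\,\frac\eps\gamma\Big).
\end{equation}
We measure the separation of the clusters by
\[
\Lambda(r):=\min\Big\{\frac{\ip{x}{x-z}}{1\vee\|x-z\|}:\ x\in\K\cap B(v_\ell,r),\ z\in\K\cap B(v_q,r),\ \ell\ne q\Big\}.
\]
This function is nonincreasing, and it is right-continuous by compactness.

\begin{theorem}[Metastability]\label{thm:meta}
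Let $\gamma\in(0,1)$ and $t\ge1$, and assume \eqref{eq:init2}.
\begin{enumerate}
\item[(a)] For all $\beta,\eps>0$, with $m=\eps/(\gamma D)$ and $\lambda=c_0-4R(r+\eps)$,
\[
\PP(T_2\le t)\le\Big[e\Big(1+\frac{n^2t}{m}\Big)e^{-\beta\lambda}\Big]^m.
\]
\item[(b)] Suppose $\Lambda(r)>c_0/2$. There are $\eps_*(\K,c_0,r)>0$ and $\beta_*(n,\K,c_0,r)$ such that, for all $\eps\in(0,\eps_*)$ and $\beta\ge\beta_*$,
\[
\PP(T_2\le t)\le\Big(\frac{\gamma t}{\eps}\Big)^{1+\eps/\gamma}\exp\Big(-\beta\,\frac{c_0}2\,\frac\eps\gamma\Big).
\]
In particular, \eqref{eq:printed} holds.
\end{enumerate}
\end{theorem}

See \textbf{Appendix \ref{pf:meta}} for the proof. Neither part requires $\eps/\gamma\ge2D$.

\begin{remark}[When does part (b) apply?]\label{rem:when}
Suppose that the vertices have equal norms, as in \cite{agr}. Then $\ip{v_\ell}{v_\ell-v_q}=\frac12\|v_\ell-v_q\|^2$, so that $\delta^2\ge2c_0$ and $\Lambda(0)=\frac12(\delta\wedge\delta^2)$. Hence
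\[
\Lambda(r)>c_0/2\ \text{ for all small }r\quad\Longleftrightarrow\quad c_0<\delta.
\]
This is automatic if $\delta<2$, for instance for three or more vertices on the unit sphere. If $c_0\ge\delta$, then \eqref{eq:printed} is false even for $r=0$ (Proposition \ref{prop:sharp}). Explicit admissible radii for $D<2$ follow from the bound $\Lambda(r)\ge(c_0-4Rr)/(1\vee D)$, which \eqref{eq:lip} gives for $4Rr\le c_0$. Finally, $\Lambda(r)>0$ forces the sets $\K\cap B(v_\ell,r)$ to be disjoint, so our grouping by labels agrees with the grouping by balls in \cite{agr}.
\end{remark}

The bound on the radius is no obstacle to joining the two phases, since the first phase can be run until the clusters are as small as we please.

\begin{corollary}[Hardmax approximation]\label{cor:both}
Let $\rho>0$ and $c\in(0,c_0)$. As $\beta\to+\infty$,
\[
\PP\big(\|x_i^t-y_i^t\|\le\rho\text{ for all }i\text{ and all }t\le e^{c\beta}\big)\to1,
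\]
uniformly over $\gamma\in(0,1)$ and over configurations satisfying \eqref{eq:init}.
\end{corollary}

See \textbf{Appendix \ref{pf:both}} for the proof. The only assumption on $\K$ here is \eqref{eq:c0}.

\section{Are the corrections needed?}\label{sec:sharp}

They are. In (ii)--(iv) below, $n=\kappa$, and ``fails'' means that there are arbitrarily small $\eps$ for which \eqref{eq:printed} is violated at some $t>1$ and some $\gamma$ with $\eps/\gamma\ge2D$. The intervals in (i), (iii) and (iv) meet all the hypotheses that \cite{agr} places on $\K$.

\begin{proposition}[Counterexamples]\label{prop:sharp}
Let simultaneous draws be conditionally independent.
\begin{enumerate}
\item[(i)] \emph{The constant.} For $\K=[-1,1]$, $c_0=2$, $n=4$ and $\gamma=\frac12$, no $C$ independent of the configuration works in Theorem \ref{thm:cluster}(b).
\item[(ii)] \emph{The scale.} If the vertices have equal norms, $c_0\ge\delta$ and $x_i^0=v_i$, then \eqref{eq:printed} fails for all large $\beta$.
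\item[(iii)] \emph{The radius.} Let $\K=[-\frac12,\frac12]$ and $c_0=\frac12<\delta$. If the particles start at $\pm\frac14$, at distance $\tau_0$ from their vertices, then \eqref{eq:printed} fails for all large $\beta$.
\item[(iv)] \emph{The temperature.} If $\K=[-4,4]$, $c_0=1<\delta$ and $x_i^0=v_i$, then \eqref{eq:printed} fails for all small $\beta$.
\end{enumerate}
\end{proposition}

See \textbf{Appendix \ref{pf:sharp}} for the proof. Item (ii) reflects a mismatch of scales. Multiplying all lengths by $s$ and $\beta$ by $s^{-2}$ preserves the law of $T_2$ and the product $\beta c_0$, but it multiplies $\eps/\gamma$ by $s$. Theorem \ref{thm:meta}(a) is invariant under this change.

\section{Concluding remarks}

Clustering and trapping for \eqref{eq:sa} are two cases of Lemma \ref{lem:escape}, and in each case only a gap between scores has to be checked. We have not optimized the admissible radius in Theorem \ref{thm:meta}(b). We also do not revisit the eventual collapse of the deterministic softmax model \cite[Proposition 5.1]{agr}, which is a separate statement.

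\appendix

\section{Discussion and related work}\label{sec:related}

\subsubsection*{The original proof}

The only earlier proofs of the two theorems that we know of are in \cite[Appendices B.7 and B.8]{agr}. The clustering proof first uses acuteness to keep interior particles away from the vertices. It then makes one binomial comparison for the vertex particles and another for the interior ones, derives recursions for the mean and variance of each distance, and applies Chebyshev's inequality. Measuring the error from the moving point $y_i^t$, and maximizing over $i$, replaces all of these steps.

The trapping proof in \cite{agr} iterates a Chernoff bound over blocks of time. We use one stopping time instead. The estimate reached at the end of that proof decays in $\beta$ at the rate
\[
\big(c_0-4D(\eps+\tau)-2(\eps+\tau)^2\big)\Big\lfloor\frac{\eps}{2\gamma D}\Big\rfloor.
\]
It thus already involves the diameter and needs a small radius. Theorem \ref{thm:meta}(a) is its counterpart, with $m$ in place of $\lfloor m/2\rfloor$.

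We retain two ideas from \cite{agr}. One is that escape requires many unlikely draws. The other is the one-line inequality \eqref{eq:bary}, which is their Claim B.5 and is proved again below.

\subsubsection*{Self-attention dynamics}

Clustering governed by a convex polytope appears in \cite{glpr} and, for hardmax attention, in \cite{afz}. That a score gap makes softmax exponentially close to hardmax is standard; see \cite{suliu} for a recent one-layer version.

\subsubsection*{Metastability}

The closest antecedent of Lemma \ref{lem:escape} is Step 1 in \cite[Section 2]{gkpr}, which concerns a deterministic flow on the sphere. There, the outermost particle of a cap can be pulled outward only by the exponentially weak interactions with other caps. Our lemma is a stochastic version of this maximum principle in which the sets may move. Bounding a hitting time by a one-step exponential moment is the classical drift method; see \cite{hajek}.

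\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:escape}}\label{pf:escape}

Put $s:=\beta\lambda-\log(1+n^2N/m)$. The right side of \eqref{eq:escape} equals $e^{m-sm}$, so we may assume $s\ge0$. Let
\[
Z^t:=\exp\Big(\frac{s\,\Delta^{t\wedge T}}{\gamma L}\Big),\qquad
w_{ij}^t:=1\vee\frac{\|x_{k(i)}^t-x_j^t\|}{L}.
\]
Let $t<T\wedge N$, and suppose that particle $i$ draws $j$. If $j\in S_i$, then \eqref{eq:safe} gives
\[
\dist(x_i^{t+1},A_i^{t+1})\le(1-\gamma)\dist(x_i^t,A_i^t)+\gamma\dist(x_j^t,A_j^t)\le\Delta^t.
\]
If $j\notin S_i$, the particle lands within $\gamma Lw_{ij}^t$ of where the safe draw $k(i)$ would have put it. Its error is then at most $\Delta^t+\gamma Lw_{ij}^t$. Therefore
\[
Z^{t+1}\le Z^t\Big(1+\sum_i\sum_{j\notin S_i}\mathbf 1_{\{J_i^t=j\}}\,e^{sw_{ij}^t}\Big).
\]
For $j\notin S_i$, \eqref{eq:gap} gives $p_{ij}^t\le p_{ij}^t/p_{ik(i)}^t\le e^{-\beta\lambda w_{ij}^t}$. Since $w_{ij}^t\ge1$ and $s\le\beta\lambda$,
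\[
\EE[Z^{t+1}\mid\mathcal F^t]\le Z^t\big(1+n^2e^{s-\beta\lambda}\big)\le Z^t\Big(1+\frac mN\Big).
\]
This also holds on $\{t\ge T\}$, where $Z^{t+1}=Z^t$. As $Z^0=1$, we get $\EE Z^N\le e^m$. On $\{T\le N\}$ we have $Z^N\ge e^{sm}$, and Markov's inequality concludes. \qed

\subsection{Proof of Theorem \ref{thm:cluster}}\label{pf:cluster}

Take $\beta$ so large that $\beta^{-1/8}\le c_0$ and $\beta^{-1/4}\le\delta\wedge\tau_0\wedge1$.

\subsubsection*{Step 1. The gap along the hardmax trajectory}

Fix $i$ and $t<N$, and write $\ell=\sigma(i)$. The convex set $\mathscr I_\ell(\beta^{-1/8})$ contains $x_i^0$ and $v_\ell$, so it contains $y_i^t$. For any convex combination $z=\sum_q\theta_qv_q$, it follows that
\begin{equation}\label{eq:bary}
\ip{y_i^t}{v_\ell-z}\ge\beta^{-1/8}(1-\theta_\ell)\ge\beta^{-1/8}\,\frac{\|v_\ell-z\|}{D}.
\end{equation}
Moreover, $\|v_\ell-y_j^t\|\ge\alpha\beta^{-1/4}$ for every $j\ne\ell$. For $j\le\kappa$, this holds because $y_j^t=v_j$. For $j>\kappa$, the ball $B(y_j^t,(1-\gamma)^t\beta^{-1/4})$ lies in $\K$ by \eqref{eq:init} and convexity, so the vertex $v_\ell$ is not in its interior. Since $y_\ell^t=v_\ell$, we obtain
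\begin{equation}\label{eq:g}
\ip{y_i^t}{y_{\sigma(i)}^t-y_j^t}\ge g:=\frac{\alpha\beta^{-3/8}}{D}\qquad(t<N,\ j\ne\sigma(i)).
\end{equation}

\subsubsection*{Step 2. Part (a)}

Apply Lemma \ref{lem:escape} with
\[
A_i^t=\{y_i^t\},\quad S_i=\{\sigma(i)\},\quad L=D,\quad\eps=\frac g{8R},\quad\lambda=\frac g2.
\]
Condition \eqref{eq:safe} holds by the definition of $y_i^t$, and \eqref{eq:gap} follows from \eqref{eq:g} and \eqref{eq:lip}. Here $m=g/(8RD\gamma)$.

From $\alpha\le e^{-\gamma(N-1)}$ we get $\gamma N\le1+\log(1/\alpha)$. Thus $N/m=O(\beta^{3/8})$ uniformly in $\gamma$, whereas $\beta g=\alpha\beta^{5/8}/D$. For large $\beta$, the bracket in \eqref{eq:escape} is therefore at most $e^{-\beta g/4}$, and
\[
\PP(T\le N)\le e^{-\beta gm/4}\le\exp\Big(-\frac{\alpha^2\beta^{1/4}}{32RD^3}\Big)\le e^{-\beta^{1/5}}.
\]
Since $\eps\le\beta^{-1/3}$ for large $\beta$, this proves (a).

\subsubsection*{Step 3. Part (b)}

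By definition, $T_1\ge1$ and
\[
\frac\tau{r_-}\le(1-\gamma)^{T_1}\le\frac\tau{(1-\gamma)r_-},\qquad\frac{\tau}{1-\gamma}\ge\tau_0\wedge r_-.
\]
Hence (a) applies with $N=T_1$ and $\alpha=1\wedge(\tau_0/D)$. On its event, the claim for $i\le\kappa$ is immediate. We also have $r_-\ge\beta^{-1/4}$, again because a vertex is not interior to $\K$. So $\beta^{-1/3}\le\tau/(1-\gamma)$, and for $i>\kappa$,
\[
\|x_i^{T_1}-v_{\sigma(i)}\|\le(1-\gamma)^{T_1}r_++\beta^{-1/3}\le\frac{\tau}{1-\gamma}\Big(\frac{r_+}{r_-}+1\Big)\le C\tau.
\]
This proves (b). \qed

\begin{remark}[A universal constant at a later time]\label{rem:C1}
Fix $\gamma$, and let $N$ be the least integer with $(1-\gamma)^Nr_+\le\tau$. Then $N=O(\log\beta)$, and Step 1 applies with $\alpha=\tau/r_+\ge(1-\gamma)\beta^{-1/4}/D$. Until the first unsafe draw, $x^t=y^t$ exactly. By \eqref{eq:g} and a union bound, such a draw occurs before time $N$ with probability at most $n^2N\exp(-(1-\gamma)\beta^{3/8}/D^2)$. Outside this event, the inclusions in (b) hold at time $N$ with $C=1$.
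\end{remark}

\subsection{Proof of Theorem \ref{thm:meta}}\label{pf:meta}

Apply Lemma \ref{lem:escape} with $N=\lfloor t\rfloor$, the constant sets $A_i=H_{\sigma(i)}$, and
\[
S_i=\{j:\sigma(j)=\sigma(i)\},\qquad k(i)=i.
\]
Condition \eqref{eq:safe} holds because the hulls are convex, and $T=T_2$. Before that time, each particle $i$ lies in $\K\cap B(v_{\sigma(i)},r+\eps)$.

By \eqref{eq:c0} and \eqref{eq:lip}, condition \eqref{eq:gap} holds with $L=D$ and $\lambda=c_0-4R(r+\eps)$. This proves (a).

For (b), choose $\eps_*>0$ with $\lambda:=\Lambda(r+\eps_*)>c_0/2$, and set
\[
\beta_*:=\frac{2+\log(D+n^2)}{\lambda-c_0/2}.
\]
Now \eqref{eq:gap} holds with $L=1$, so that $m=\eps/\gamma$. A particle moves by at most $\gamma D$ per step, so $T_2>t$ surely if $Dt\le m$. Otherwise $1<Dt/m$, and \eqref{eq:escape} gives, for $\beta\ge\beta_*$,
\[
\PP(T_2\le t)\le\Big[e(D+n^2)\frac tm\,e^{-\beta\lambda}\Big]^m\le e^{-m}\Big(\frac tm\Big)^me^{-\beta c_0m/2}.
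\]
It remains to note that $e^{-m}\le1/m\le t/m$. \qed

\subsection{Proof of Corollary \ref{cor:both}}\label{pf:both}

Decrease $\rho$ so that $\rho\le D$ and $\lambda:=c_0-3R\rho>c$. Let $\alpha=\rho/(4D)$, and let $N$ be the least integer with $(1-\gamma)^N\le\alpha$. Then $\|y_i^t-v_{\sigma(i)}\|\le\rho/4$ for $t\ge N$. By Theorem \ref{thm:cluster}(a), with probability tending to $1$, we have $\|x_i^t-y_i^t\|\le\rho/4$ for all $i$ and $t\le N$.

On this event, condition on $\mathcal F^N$ and apply Theorem \ref{thm:meta}(a) from time $N$, with $r=\rho/2$ and $\eps=\rho/4$. Here $m\ge\alpha$. For large $\beta$, escape within $e^{c\beta}$ further steps therefore has probability at most
\[
\big[e(1+n^2/\alpha)e^{-\beta(\lambda-c)}\big]^\alpha,
\]
which tends to $0$. Until escape, $\|x_i^t-y_i^t\|\le r+\eps+\rho/4=\rho$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{pf:sharp}

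\subsubsection*{Part 1. The clustering constant}

Take $x^0=(1,-1,\frac12,1-h)$ with $0<h<\frac12$. Condition \eqref{eq:init} holds for large $\beta$, and $\tau=h/2$, $T_1=1$. Whatever it draws, the third particle satisfies $x_3^1\le\frac34$. It thus lies outside $B(1,C\tau)$ whenever $C<1/(2h)$. Since $h$ is arbitrary, (i) follows.

\subsubsection*{Part 2. The exit-time inequality}

In (ii)--(iv), the particles start at distinct points of equal norm, and each forms its own cluster. Label a closest pair $1,2$, put $h=\|x_1^0-x_2^0\|$, and fix an integer $N>2D/h\ge2$.

Consider the event that, for $N$ steps, particle $1$ draws $2$ and every other particle draws itself. With $u_t=(1-\gamma)^t$, on this event
\[
x_1^t=x_2^0+u_t(x_1^0-x_2^0),\qquad
\ip{x_1^t}{x_1^t-x_2^t}=h^2u_t\big(u_t-\tfrac12\big),\qquad
\|x_1^N-x_1^0\|=\gamma h\sum_{t<N}u_t.
\]
At time $0$, each particle gives its strictly largest score to itself. For small $\gamma$ this persists along the path, so $p_{ii}^t\ge1/n$ and $p_{12}^t\ge n^{-1}e^{-\beta h^2u_t(u_t-1/2)}$.

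Choose $\eps:=\gamma h\sum_{t<N}u_t^2$. Since $u_t^2<u_t$ for $t\ge1$, particle $1$ has escaped by time $N$, and
\begin{equation}\label{eq:lower}
\PP(T_2<N+1)\ge n^{-nN}e^{-\beta W},\qquad
W:=h^2\sum_{t<N}\Big(u_t^2-\frac{u_t}2\Big)<\frac h2\,\frac\eps\gamma.
\end{equation}
As $\gamma\to0$, we have $\eps\to0$ and $\eps/\gamma\to hN>2D$, so all small $\gamma$ are admissible.

In (ii) and (iii), $h\le c_0$. Hence \eqref{eq:lower} contradicts \eqref{eq:printed} at $t=N+1$ for all large $\beta$. In (iv), $n=2$ and $h=D=8$, and we take $N=3$. Since $\eps/\gamma\ge16$, the right side of \eqref{eq:printed} at $t=4$ is at most $2^{-17}$. The lower bound in \eqref{eq:lower} tends to $2^{-6}$ as $\beta\to0$. \qed

\end{document}
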